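# The Hardest Base Distributions for Mean Estimation with Mean-Shift Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under mean-shift contamination, an $\alpha$-fraction of the samples come from arbitrary translates of a known base distribution. Recent work showed that the mean can be estimated consistently for some base distributions and not for others, depending on the characteristic function. We ask how hard the problem can be when the base distribution has light tails or is log-concave. For every tail bound $e^{-W(x)}$, we show that the worst-case minimax error is of order $\alpha\big/\int_1^\infty \min(W(x),\log n)\,x^{-2}\,dx$. Log-concave distributions can be far harder than the Gaussian: some need doubly exponentially many samples. We also find exact constants. With $\theta=\arcsin\frac{\alpha}{1-\alpha}$, in every fixed dimension, the error is asymptotic to $\theta/\sqrt{\log n}$ for the Gaussian and to $\pi\theta/(2\sqrt2\log\log n)$ in the worst case over isotropic log-concave distributions. For distributions on $[-1,1]$ and $\alpha=1/3$, the worst-case sample complexity for error $\epsilon$ is $3^{(1+o(1))/\epsilon}$.

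## 1 Introduction

Robust statistics asks how well a parameter can be estimated when part of the sample is corrupted. In Huber's model [Hub64], an $\alpha$-fraction of the data is arbitrary, and the error in estimating a Gaussian mean stays of order $\alpha$ however many samples are drawn. This barrier can disappear when the corruption happens before the measurement noise is added, as in Efron's model for large-scale testing [Efr04].

**Definition 1.1 (Mean-Shift Contamination).** Let $\alpha\in(0,1/2)$ and let $D$ be a known distribution on $\mathbb R^d$. We observe $n$ i.i.d. samples from
$$D*M,\qquad M=(1-\alpha)\delta_\mu+\alpha Q,$$
where $\mu\in\mathbb R^d$ and the distribution $Q$ are unknown and unrestricted. The *minimax error* $\epsilon_n(D)$ is the infimum of those $\epsilon$ for which some estimator satisfies $\Pr[\|\widehat\mu-\mu\|\le\epsilon]\ge2/3$ for all $\mu$ and $Q$. For a class $\mathcal D$, put $\epsilon_n(\mathcal D)=\sup_{D\in\mathcal D}\epsilon_n(D)$.

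Kotekal and Gao [KG25] determined this error for the univariate Gaussian up to constant factors. For fixed $\alpha$ it is of order $1/\sqrt{\log n}$. Efficient multivariate algorithms are known for the Gaussian [DIKP25] and for distributions with slowly decaying characteristic functions [KKLZ26].

Diakonikolas, Iakovidis, Kane and Liu [DIKL26] treated general $D$. They bound the sample complexity from both sides through *Fourier witnesses*: frequencies that avoid a periodic family of bands and at which the characteristic function $\phi_D$ is not too small. Of their worked examples, the Gaussian is by far the hardest. They also observe that consistency fails for the density proportional to $\operatorname{sinc}^2$, which has very heavy tails.

The usual assumptions in robust statistics concern tails and shape, and say nothing explicit about $\phi_D$. *Which tail bounds force a Fourier witness to exist, and what error do they guarantee? Is the Gaussian the hardest log-concave base distribution?* We answer both questions.

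### 1.1 Our Results

Throughout, we write
$$s=\frac{\alpha}{1-\alpha},\qquad \theta=\arcsin s,$$
and fix $\kappa\in(0,1/8]$ with $\alpha\le1/2-\kappa$. A *tail profile* is any nondecreasing function $W:[1,\infty)\to[\log(1/\kappa),\infty]$. The lower bound on $W$ fixes the unit of length. Let $\mathcal T_d(W)$ be the class of distributions $D$ on $\mathbb R^d$ with
$$\Pr_{Y\sim D}[|u\cdot Y|>x]\le e^{-W(x)}\qquad\text{for all unit vectors }u\text{ and all }x\ge1.$$
The relevant quantity is a truncated form of the logarithmic integral in Krein's condition for the moment problem:
$$K_W(\Lambda)=\int_1^\infty\frac{\min(W(x),\Lambda)}{x^2}\,dx .$$

**Theorem 1.2 (Arbitrary Tails).** There are $c,C>0$, depending only on $\kappa$, such that for every tail profile $W$, every $d$, and every $n\ge Cd^2/\alpha^4$,
$$\frac{c\,\alpha}{K_W(\log n)}\le\epsilon_n(\mathcal T_d(W))\le\frac{C\alpha}{K_W(\log n)}.$$
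The upper bound holds for all $n\ge Cd/\alpha^2$ if $\log n$ is replaced by $\log(\alpha^2n/d)$. Consistent estimation is possible for every $D\in\mathcal T_d(W)$ if and only if $\int_1^\infty W(x)x^{-2}\,dx=\infty$.

No density or smoothness is assumed. Table 1 gives examples.

*Table 1: Worst-case minimax error as $n\to\infty$.*

| Growth of $W(x)$ | Error |
|---|---|
| bounded support | $\Theta(\alpha/\log n)$ |
| $x^p$, $p>1$ | $\Theta(\alpha/(\log n)^{1-1/p})$ |
| $x$ | $\Theta(\alpha/\log\log n)$ |
| $x/\log x$ | $\Theta(\alpha/\log\log\log n)$ |
| $x/\log^2x$ | $\Theta(\alpha)$ |

Up to constants, then, the Gaussian is the hardest sub-Gaussian distribution. Among log-concave distributions it is far from the hardest. Let $\mathcal L_d$ be the class of log-concave distributions on $\mathbb R^d$ with mean zero and identity covariance.

**Theorem 1.3 (Exact Constants).** For every fixed $d$ and $\alpha\in(0,1/2)$, as $n\to\infty$,
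$$\epsilon_n(\mathcal N(0,I_d))\sim\frac{\theta}{\sqrt{\log n}},\qquad\qquad \epsilon_n(\mathcal L_d)\sim\frac{\pi}{2\sqrt2}\cdot\frac{\theta}{\log\log n}.$$
For each $\eta>0$, a single $D\in\mathcal L_d$, independent of $n$ and $\alpha$, attains the second expression asymptotically up to a factor $1-\eta$.

Thus the worst-case log-concave sample complexity is $\exp\exp\big((1+o(1))\frac{\pi\theta}{2\sqrt2\,\epsilon}\big)$. Neither constant depends on the dimension.

Our last result concerns the class $\mathcal U$ of all distributions on $[-1,1]$.

**Theorem 1.4 (Bounded Support).** For fixed $\alpha\in(0,1/2)$,
$$2\theta-o(1)\le\epsilon_n(\mathcal U)\log n\le\log\frac1{1-2\alpha}+o(1).$$
The upper bound is asymptotically attained whenever $\pi/(2\theta)$ is an odd integer. In particular, $\epsilon_n(\mathcal U)\sim\log3/\log n$ for $\alpha=1/3$.

The two constants differ by a factor $1+O(\alpha^2)$ as $\alpha\to0$. We do not determine the constant for the remaining values of $\alpha$.

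**Remark 1.5 (One Light Tail Suffices).** On the line, our upper bound uses only one tail (Proposition 3.2). After rescaling, it gives $\epsilon_n(D)=O(1/\log n)$ for every distribution supported on a half-line, however heavy its other tail.

**Related Work.** The closest work is [DIKL26], from which we take the witness viewpoint and the idea of matching Fourier transforms on periodic bands. Matching on a single interval appears in [KG25]. The upper and lower bounds of [DIKL26] use bands whose widths differ by a constant factor. For doubly exponentially decaying $\phi_D$ this is a superpolynomial loss, so we need the exact width.

We also use several known ideas.

- The qualitative link between logarithmic integrals and gaps in a Fourier transform is due to Levinson and Beurling (see [Koo88]). The product of sinc functions in Section 4.1 is Ingham's [Ing34].
- Our univariate estimator adapts robust phase estimation from quantum computing [KLY15, NLY23]. The angle $\theta$ occurs in the upper bound of [NLY23].
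- The series in Lemma 4.1 is the one behind the Bernstein–Boas inequality for differences of band-limited functions [Boa54].
- Heavy-tailed backgrounds, as in Lemma 4.2, are standard in deconvolution lower bounds [Fan91].

To our knowledge, the rates in Theorem 1.2, the log-concave construction and the exact constants are new. Our results concern sample complexity, and we do not claim computational efficiency in high dimensions.

### 1.2 Notation and Preliminaries

We use angular frequencies: $\phi_P(\omega)=\mathbf E_{x\sim P}[e^{i\omega\cdot x}]$ and $\widehat f(\omega)=\int f(x)e^{i\omega\cdot x}dx$. We write $\operatorname{sinc}x=\sin(x)/x$, and $\mathcal B_d(T)$ for the centered Euclidean ball of radius $T$.

The empirical characteristic function of the samples is $\widehat\phi$. At each frequency,
$$\mathbf E|\widehat\phi-\phi_D\phi_M|\le n^{-1/2},\qquad \Pr\big[|\widehat\phi-\phi_D\phi_M|>t\big]\le4e^{-nt^2/4}, \tag{1}$$
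by a variance bound and Hoeffding's inequality. For $\Lambda\ge2$ and $0<t\le1$, we have $2\le K_W(\Lambda)\le\Lambda$ and $K_W(t\Lambda)\ge tK_W(\Lambda)$.

## 2 Our Techniques

**Upper Bound.** The number $\phi_M(\omega)$ is within $\alpha$ of $(1-\alpha)e^{i\omega\mu}$, so its argument gives $\omega\mu$ modulo $2\pi$ up to error $\theta$. We can estimate it wherever $|\phi_D|\gg n^{-1/2}$. A geometric sequence of such frequencies ending at $T$ therefore locates $\mu$ to within about $\theta/T$.

To find these frequencies, suppose that $\phi_D$ is tiny on an interval $[T,\rho T]$. All low-pass filters whose transition lies in this interval then act on $D$ in nearly the same way. Choosing the best filter for each point shows that the low-frequency part of $D$ inherits the decay of $D$. A band-limited function cannot decay too quickly, and this forces $T\gtrsim K_W$.

Combining one-dimensional projections loses a constant factor. To avoid the loss, we replace $e^{ix}$ by the exponential map of the sphere $S^d$. This map is also band-limited, and it yields the same angle $\theta$ in every dimension.

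**Lower Bound.** We construct mixing distributions with atoms at $\pm\theta/T$ whose characteristic functions agree on $[-T,T]$. It remains to find a member of each class with very little Fourier mass beyond $T$.

For log-concave distributions, the difficulty is that a filtered density tends to oscillate in its tails. We start from a smoothed Laplace density whose log-curvature decays only polynomially. We then multiply its Fourier transform by $\exp(-t\cosh(\pi\omega/w))$ and show that the curvature absorbs the change when $t$ is small.

## 3 Sample-Efficient Algorithms

### 3.1 Light Tails Force Witnesses

In this subsection, $D$ is a distribution on $\mathbb R$ with
$$D([-1,1])\ge1-\kappa,\qquad D((x,\infty))\le e^{-W(x)}\quad(x\ge1). \tag{2}$$
In particular,
$$\operatorname{Re}\phi_D(\omega)\ge\tfrac78\cos1-\tfrac18>e^{-2}\qquad(|\omega|\le1). \tag{3}$$

**Lemma 3.1 (A Witness at Every Scale).** For each $\rho\in(1,2]$ there is $C_\rho\ge1$ with the following property. If (2) holds, $2\le\Lambda<\infty$ and $0<T<K_W(\Lambda)/C_\rho$, then some $\omega\in[T,\rho T]$ has $|\phi_D(\omega)|>e^{-\Lambda}$.

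*Proof.* Suppose that $|\phi_D|\le e^{-\Lambda}$ on $[T,\rho T]$. Then $T>1$ by (3). We show that $K_W(\Lambda)\le C_\rho T$.

Put $\Omega=\min(W,\Lambda)$, $\tau=(\rho+1)T/2$ and $\ell=(\rho-1)T/2$. For integers $m\ge0$, define
$$k_m(x)=\frac{\sin\tau x}{\pi x}\operatorname{sinc}^m(\ell x/m),$$
where the last factor is $1$ if $m=0$. Each $\widehat k_m$ takes values in $[0,1]$, equals $1$ on $[-T,T]$, and vanishes outside $[-\rho T,\rho T]$. Also $|k_m|\le T$ everywhere, and $|k_m(x)|\le Te^{-m}$ when $|x|\ge em/\ell$.

Let $F=D*k_1$. It is entire of exponential type at most $\rho T$, and $|F|\le T$ on $\mathbb R$.

*$F$ is small on the right.* Fourier inversion gives $|F-D*k_m|\le Te^{-\Lambda}$ for every $m$. For $x\ge2$, take $m=\lfloor\ell x/(2e)\rfloor$ and split the integral defining $D*k_m(x)$ at $x/2$. This gives
$$|F(x)|\le T\big(e^{-\Lambda}+e^{-W(x/2)}+e^{-m}\big)\le5T\exp\big(-\min(\Omega(x/2),\ell x/6)\big). \tag{4}$$

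*$F$ is not small near the origin.* The function $H(x)=\operatorname{sinc}^2(x/2)$ has spectrum in $[-1,1]$, so $\int FH=\int H\,dD\ge0.8$. Cauchy–Schwarz gives $\|F\|_{L^1}\le\|k_1\|_{L^1}\le\sqrt{\tau/\ell}$, which depends only on $\rho$. Since $H(x)\le\min(1,4/x^2)$, there is $R=R(\rho)\ge1$ with $\int_{-R}^R|F|\ge1/2$. Hence $|F(x_0)|\ge1/(4R)$ for some $|x_0|\le R$.

*Comparison.* Apply Fact A.2 to $G=F/(5T)$ and average over the circle $|z-x_0|=1$. By subharmonicity of $\log|G|$ and (4),
$$-\log(20RT)\le\frac2\pi\left(\rho T-\frac1\pi\int_2^\infty\frac{\min(\Omega(x/2),\ell x/6)}{(x+R+1)^2}\,dx\right).$$
As $T>1$, there is $A=A(\rho)\ge1$ such that
$$\int_1^\infty\frac{\min(\Omega(x),Tx)}{x^2}\,dx\le AT. \tag{5}$$

Suppose that $\Omega(x_1)=BTx_1$ with $B>1$. Monotonicity gives $\Omega(x)\ge Tx$ on $[x_1,Bx_1]$, so (5) implies $\log B\le A$. Therefore $\Omega(x)\le e^A\min(\Omega(x),Tx)$ for all $x\ge1$, and (5) yields $K_W(\Lambda)\le Ae^AT$. ∎

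**Proposition 3.2 (Univariate Estimator).** There is $C=C(\kappa)$ such that the following holds under (2). For every $d\ge1$ and $n\ge Cd/\alpha^2$, some estimator has error at most $C\alpha/K_W(\log(\alpha^2n/d))$ with probability at least $1-5^{-d}/10$.

*Proof.* Put $\Lambda=\frac14\log(\alpha^2n/d)$. Choose $\rho\in(1,2]$ with $(1+\rho^2)\arcsin(1-\kappa)<\pi$.

Let $\omega_0=1$. For each $j\ge1$ with $\rho^{j-1}<K_W(\Lambda)/C_\rho$, pick $\omega_j\in[\rho^{j-1},\rho^j]$ as in Lemma 3.1. Let $\omega_J$ be the last frequency chosen. Then
$$|\phi_D(\omega_j)|>e^{-\Lambda},\qquad \omega_j\le\rho^2\omega_{j-1},\qquad \omega_J\ge\frac{K_W(\Lambda)}{\rho C_\rho},\qquad J=O_\kappa(\Lambda).$$

> **Algorithm 1.** Let $\widehat\mu_{-1}$ be the sample median. For $j=0,\dots,J$, set
> $$\widehat\mu_j=\widehat\mu_{j-1}+\frac1{\omega_j}\arg\left(\frac{\widehat\phi(\omega_j)}{\phi_D(\omega_j)}e^{-i\omega_j\widehat\mu_{j-1}}\right),\qquad \arg\in(-\pi,\pi].$$
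> Output $\widehat\mu_J$.

A sample lies in $[\mu-1,\mu+1]$ with probability at least $(1-\alpha)(1-\kappa)\ge1/2+\kappa/4$. Hence $|\widehat\mu_{-1}-\mu|\le1$ except with probability $e^{-n\kappa^2/8}$. By (1), we have $|\widehat\phi/\phi_D-\phi_M|\le\kappa\alpha/2$ at all the $\omega_j$ except with probability $4(J+1)\exp(-\kappa^2de^{2\Lambda}/16)$. For large $C$, these failure probabilities sum to at most $5^{-d}/10$.

On the good event, the argument of $\widehat\phi(\omega_j)/\phi_D(\omega_j)$ is $\omega_j\mu+\xi_j$ modulo $2\pi$, where
$$|\xi_j|\le\theta':=\arcsin(s+\kappa\alpha)\le\min\big(4\alpha,\arcsin(1-\kappa)\big).$$
We claim that $\widehat\mu_j=\mu+\xi_j/\omega_j$. Indeed, $|\omega_j(\mu-\widehat\mu_{j-1})+\xi_j|$ is at most $1+\theta'$ for $j=0$, and inductively at most $(1+\rho^2)\theta'$ for $j\ge1$. Both bounds are below $\pi$, so the argument never wraps around.

The final error is at most $4\alpha/\omega_J$. Since $K_W(\Lambda)\ge K_W(4\Lambda)/4$, the proposition follows. ∎

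*Proof of the upper bound in Theorem 1.2.* Take a $1/2$-net of the unit sphere with at most $5^d$ points. For each $u$ in the net, estimate $u\cdot\mu$ by $\widehat\mu_u$ using Proposition 3.2. Output a minimizer of $\max_u|u\cdot\widehat\mu-\widehat\mu_u|$. With probability at least $9/10$, its error is at most four times the univariate bound. If $n\ge d^2/\alpha^4$, then $\log(\alpha^2n/d)\ge\frac12\log n$. If $K_W(\infty)=\infty$, the bound tends to zero by monotone convergence. ∎

### 3.2 The Exact Constant in Every Dimension

The next lemma is deterministic. It turns an estimate of the right order into one with the right constant.

**Lemma 3.3 (Spherical Phase).** For all $d$, $\alpha$, $A\ge2$ and $\eta>0$ there is $\gamma>0$ with the following property. Given $T>0$, a point $c_0$ and a function $\psi$ such that
$$\|c_0-\mu\|\le A/T,\qquad T^{-d}\int_{\mathcal B_d(T)}|\psi-\phi_M|\le\gamma,$$
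one can find a point within $(\theta+\eta)/T$ of $\mu$.

*Proof.* By scaling and translation, assume $T=1$ and $c_0=0$. Define
$$\Phi(x)=\Big(\cos\|x\|,\ \frac{\sin\|x\|}{\|x\|}\,x\Big)\in S^d,\qquad e_0=\Phi(0).$$
The angle between $\Phi(x)$ and $e_0$ is $\operatorname{dist}(\|x\|,2\pi\mathbb Z)$. The last $d$ coordinates form an untruncated radial version of Andrews' sine score [And72].

Fix a small $\xi>0$. Let $\chi$ be the characteristic function of a smooth even density supported in $\mathcal B_d(\xi)$. Then $\chi$ is real and integrable, $|\chi|\le1$, and $\chi(\mu)\ge1-\xi A$. For $0<t\le1-\xi$ and $c\in\mathbb R^d$, put
$$V_t(c)=\int\Phi(t(z-c))\,\chi(z)\,dM(z).$$

*Approximating $V_t$.* The map $\Phi$ extends to an entire function on $\mathbb C^d$, and $|\operatorname{Im}\sqrt{z\cdot z}|\le\|\operatorname{Im}z\|$. By Fact A.3, the Fourier transform of $z\mapsto\Phi(t(z-c))\chi(z)$ is supported in $\mathcal B_d(1)$. It is bounded in norm by $\|\chi\|_{L^1}$. Write $V_t(c)$ as an integral against $\phi_M$ by Fourier inversion, substitute $\psi$ for $\phi_M$, and take real parts. The result $\widetilde V_t(c)$ is continuous in $c$ and lies within $\|\chi\|_{L^1}\gamma$ of $V_t(c)$ for all $t$ and $c$.

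With $\beta=(1-\alpha)\chi(\mu)$, we have
$$\|V_t(c)-\beta\,\Phi(t(\mu-c))\|\le\alpha. \tag{6}$$
For small $\xi$, it follows that $\|V_t(c)\|\ge(1-\alpha)(1-\xi A)-\alpha>0$. It also follows that the angle between $V_t(c)$ and $\Phi(t(\mu-c))$ is at most $\theta_1=\arcsin(s/(1-\xi A))$. Take $\xi$ small enough that $\theta_2=\theta_1+2\xi<\pi/2$. Then choose $\gamma$ so that the angle between $\widetilde V_t(c)$ and $V_t(c)$ is always less than $\xi$.

*A point where $V_t$ is aligned with $e_0$.* Let $c^*$ maximize the first coordinate of $V_t(c)$ over the ball $t\|c-\mu\|\le\pi/2$. The gradient of this coordinate is $t$ times the vector of the other $d$ coordinates. By (6), its inward component on the boundary of the ball is at least $t(\beta-\alpha)>0$. So $c^*$ is interior and the gradient vanishes there. The maximum is at least the value at $\mu$, which is at least $\beta-\alpha$. Hence $V_t(c^*)$ is a positive multiple of $e_0$.

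*Refinement.* Suppose that we hold $c'$ with $t\|c'-\mu\|\le\pi/2$. Choose any $c$ with $t\|c-c'\|<\pi$ for which $\widetilde V_t(c)$ makes an angle less than $\xi$ with $e_0$. Such points form an open set containing $c^*$, so the choice can be made measurably.

The angle between $\Phi(t(\mu-c))$ and $e_0$ is then at most $\theta_2$. Since $t\|\mu-c\|<3\pi/2$, this forces $t\|\mu-c\|\le\theta_2$. We may therefore repeat the step from $c$ with $t$ replaced by $\min(1-\xi,\ \pi t/(2\theta_2))$.

Start from $c'=0$ and $t=1/A$. After finitely many steps the error is at most $\theta_2/(1-\xi)$, which is below $\theta+\eta$ for small $\xi$. ∎

**Proposition 3.4.** Fix $d$ and $\alpha$. Let $\mathcal D$ be contained in $\mathcal T_d(W)$ after a fixed rescaling. Suppose that $T_n=O(K_W(\log n))$ and
$$\sup_{D\in\mathcal D}\ T_n^{-d}\int_{\mathcal B_d(T_n)}\min\Big(1,\frac1{\sqrt n\,|\phi_D|}\Big)\longrightarrow0. \tag{7}$$
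Then $\epsilon_n(\mathcal D)\le(\theta+o(1))/T_n$.

*Proof.* Section 3.1 gives $c_0$ within $O(1/T_n)$ of $\mu$ with probability at least $9/10$. Let $\psi=\widehat\phi/\phi_D$ where $|\phi_D|\ge n^{-1/2}$, and $\psi=0$ elsewhere. By (1), $\mathbf E|\psi-\phi_M|$ is at most the integrand in (7). Markov's inequality shows that the second hypothesis of Lemma 3.3 holds with probability $1-o(1)$ for each fixed $\gamma$. ∎

For log-concave distributions we need the following bound, proved in Appendix B.

**Lemma 3.5 (Log-Concave Fourier Decay).** For each $w\in[1,2\sqrt2)$ there is $C_w$ such that every $D\in\mathcal L_1$ satisfies $\mathbf E_{Y\sim D}\,e^{|Y|/4}\le C_w$ and
$$\int_0^T\log\frac1{|\phi_D(\omega)|}\,d\omega\le C_we^{\pi T/w}\qquad\text{for all }T>0.$$

*Proof of the upper bounds in Theorem 1.3.* For the Gaussian, take $W(x)=x^2\log(1/\kappa)$ and $T_n=(1-\eta)\sqrt{\log n}$. Then $K_W(\log n)\asymp\sqrt{\log n}$, and $|\phi_D|\ge n^{-(1-\eta)^2/2}$ on $\mathcal B_d(T_n)$. Apply Proposition 3.4 and let $\eta\to0$.

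For $D\in\mathcal L_d$, every projection onto a unit vector lies in $\mathcal L_1$. By Lemma 3.5 we may take $W(x)=x\log(1/\kappa)$, for which $K_W(\log n)\asymp\log\log n$. Put $T_n=(w/\pi)\log\log n$. The same lemma shows that, along each radius of $\mathcal B_d(T_n)$, the set where $|\phi_D|<n^{-1/4}$ has length at most $4C_w$. So the average over the ball of the integrand in (7) is at most $n^{-1/4}+4dC_w/T_n$. Apply Proposition 3.4 and let $w\uparrow2\sqrt2$. ∎

## 4 Sample Complexity Lower Bounds

It suffices to work on the line. Indeed, $\epsilon_n(D\otimes D')\ge\epsilon_n(D)$, because the extra coordinates can be simulated. We take $D'$ to be a point mass at the origin for Theorem 1.2 and a standard Gaussian for Theorem 1.3.

**Lemma 4.1 (Exact Fourier Matching).** Let $T>0$ and $\epsilon=\theta/T$. There is a random variable $Z$ with
$$\Pr\Big[Z=\frac{j\pi}{2T}\Big]=\frac{2\theta\cot\theta}{(j\pi/2)^2-\theta^2}\qquad(j\in4\mathbb Z+1).$$
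The distributions $M_\pm=(1-\alpha)\delta_{\pm\epsilon}+\alpha\operatorname{Law}(\mp Z)$ satisfy
$$\phi_{M_+}(\omega)-\phi_{M_-}(\omega)=2i(1-\alpha)\big(\sin\epsilon\omega-h(\omega)\big), \tag{8}$$
where $h(\omega)=\sin\epsilon\omega$ on $[-T,T]$ and $h(\omega+2T)=-h(\omega)$. In particular, (8) vanishes on $[-T,T]$ and is $4\epsilon$-Lipschitz.

*Proof.* Put $z_j=j\pi/(2T)$. The functions $\sin z_j\omega$, for $j\in4\mathbb Z+1$, form an orthogonal basis of $L^2[0,T]$, and each equals $1$ at $\omega=T$. Direct integration gives
$$\frac2T\int_0^T\sin(\epsilon\omega)\sin(z_j\omega)\,d\omega=\frac{2\theta\cos\theta}{(j\pi/2)^2-\theta^2}>0.$$
These coefficients are summable, so the expansion converges uniformly to $\sin\epsilon\omega$ on $[-T,T]$. Setting $\omega=T$ shows that they sum to $\sin\theta=s$. Hence $Z$ is well defined, and $h(\omega)=s\,\mathbf E\sin Z\omega$ has the stated properties. Identity (8) follows from $\alpha=(1-\alpha)s$. ∎

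**Lemma 4.2 (Fourier Tails to Lower Bounds).** Let $0<\alpha'<\alpha$ and $\theta'=\arcsin\frac{\alpha'}{1-\alpha'}$. There is $c=c(\alpha,\alpha')>0$ with the following property. If $\mathbf E_DY^2\le1$, $T\ge1$ and
$$\int_{|\omega|>T}\big(|\phi_D|^2+|\phi_D'|^2\big)\le c/n,$$
then $\epsilon_n(D)\ge\theta'/T$.

*Proof.* Take $M_\pm$ from Lemma 4.1 at contamination level $\alpha'$. Define $\xi$ by $(1-\xi)(1-\alpha')=1-\alpha$. The distributions $(1-\xi)M_\pm+\xi\,\mathrm{Cauchy}$ are admissible at level $\alpha$, with $\mu=\pm\theta'/T$.

Since $\phi_D\in L^2$, their convolutions with $D$ have densities $p_\pm$. Since $D([-2,2])\ge3/4$, we have $p_\pm(x)\gtrsim\xi/(1+x^2)$. Put $\Delta=p_+-p_-$. By Plancherel's theorem and Lemma 4.1,
$$\int\frac{\Delta^2}{p_++p_-}\lesssim\frac1\xi\int\big(|\widehat\Delta|^2+|\widehat\Delta'|^2\big)\lesssim\frac1\xi\int_{|\omega|>T}\big(|\phi_D|^2+|\phi_D'|^2\big).$$
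Fact A.1 completes the proof. ∎

### 4.1 Proof of the Lower Bound in Theorem 1.2

Let $\Lambda\in[2,\infty]$ be such that $K=K_W(\Lambda)$ is finite. Put $\Omega=\min(W,\Lambda)$ and $r_t=\inf\{x\ge1:\Omega(x)>t\}$, with $\inf\emptyset=\infty$. Then $r_0=1$, $r_t$ is nondecreasing, and $K=\int_0^\infty dt/r_t$. Consequently
$$\tau:=e\sum_{k\ge0}\frac1{r_k}\in[e,\ e(1+K)].$$

Define $f(y)=\prod_{k\ge0}\operatorname{sinc}(ey/r_k)$, which has spectrum in $[-\tau,\tau]$. If $|y|\ge x\ge1$, every factor with $k<\Omega(x)$ has modulus at most $1/e$, so $|f(y)|\le e^{-\Omega(x)}$. If $|y|\le1/\tau$, then $f(y)\ge1-\tau^2y^2/6\ge5/6$.

Let $D_0$ have density proportional to $f(y)^2\operatorname{sinc}^4(\tau y)$. The normalizing integral is at least $2(5/6)^6/\tau\ge2/(3\tau)$. Therefore, for $x\ge1$,
$$\Pr_{D_0}[|Y|>x]\le\frac{3\tau}2\,e^{-2\Omega(x)}\int_{|y|>1}(\tau y)^{-4}\,dy\le e^{-2\Omega(x)}.$$
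Moreover, $\phi_{D_0}$ vanishes outside $[-6\tau,6\tau]$. So Lemma 4.1 with $T=6\tau$ gives $D_0*M_+=D_0*M_-$.

If $K_W(\infty)<\infty$, take $\Lambda=\infty$. Then $D_0\in\mathcal T_1(W)$ and $\epsilon_n(D_0)\ge\theta/(6\tau)$ for every $n$. This proves the claim about consistency.

For the rate, take $\Lambda=\log n$ and $x^*=\inf\{x\ge1:W(x)>\Lambda\}$. Obtain $D$ from $D_0$ by moving the mass outside $[-x^*,x^*]$ to the origin. Then $D\in\mathcal T_1(W)$ and $d_{\mathrm{TV}}(D,D_0)\le n^{-2}$, so $d_{\mathrm{TV}}(D*M_+,D*M_-)\le2n^{-2}$. Fact A.1 gives $\epsilon_n(D)\ge\theta/(6\tau)\gtrsim\alpha/K_W(\log n)$. ∎

### 4.2 Proof of the Lower Bounds in Theorem 1.3

For the Gaussian, the integral in Lemma 4.2 is $O(Te^{-T^2})$. Take $T=(1+\eta)\sqrt{\log n}$, then let $\eta\to0$ and $\alpha'\uparrow\alpha$.

The log-concave case rests on the next lemma, which shows that the threshold $2\sqrt2$ in Lemma 3.5 is sharp.

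**Lemma 4.3 (A Hard Log-Concave Density).** For every $w>2\sqrt2$ there are a symmetric $D\in\mathcal L_1$ and constants $c,C>0$ such that
$$|\phi_D(\omega)|+|\phi_D'(\omega)|\le C\exp\big(-c\,e^{\pi|\omega|/w}\big).$$

*Proof.* Fix $\lambda\in(\sqrt2,w/2)$. Let $q$ be the density proportional to $e^{-V}$, where $V(x)=\lambda\sqrt{x^2+r^2}$. Its variance tends to $2/\lambda^2<1$ as $r\to0$. Fix $r>0$ for which the variance is below $1$. Implied constants may depend on $w$, $\lambda$ and $r$. With $\langle x\rangle=\sqrt{1+x^2}$,
$$|V'|\le\lambda,\qquad V''\asymp\langle x\rangle^{-3},\qquad |V'''|+|V''''|\lesssim\langle x\rangle^{-3}. \tag{9}$$

For $t>0$, define real even functions $p_t$ and $k_t$ by
$$\widehat p_t(\omega)=\widehat q(\omega)\,e^{-t\cosh(\pi\omega/w)},\qquad \widehat k_t(\omega)=\frac{e^{-t\cosh(\pi\omega/w)}-1}{w^2+\omega^2}.$$
We show that $p_t$ is positive and log-concave for small $t$.

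On the strip $|\operatorname{Im}\omega|\le w/2$ we have $\operatorname{Re}\cosh(\pi\omega/w)\ge0$. So $\widehat k_t$ is analytic there and is $O(\langle\operatorname{Re}\omega\rangle^{-2})$ uniformly in $t$. It tends to zero pointwise as $t\to0$. Shifting the inversion contour to the edges of the strip and using dominated convergence gives
$$|k_t(y)|\le a_t\,e^{-w|y|/2},\qquad a_t\to0. \tag{10}$$

By construction $p_t=q+(w^2q-q'')*k_t$. Thus $p_t=q\,(1+R_t)$, where
$$R_t(x)=\int k_t(y)\,m(x-y)\,e^{V(x)-V(x-y)}\,dy,\qquad m=w^2-(V')^2+V''.$$
The function $m$ is bounded and $V(x)-V(x-y)\le\lambda|y|$. By (9) and the inequality $\langle x-y\rangle^{-1}\le2\langle y\rangle/\langle x\rangle$, each of
$$m'(x-y),\qquad m''(x-y),\qquad V'(x)-V'(x-y),\qquad V''(x)-V''(x-y)$$
is $O(\langle y\rangle^4\langle x\rangle^{-3})$. Every term in the second derivative of $m(x-y)e^{V(x)-V(x-y)}$ with respect to $x$ contains one or two of these factors. That derivative is therefore $O(\langle y\rangle^8e^{\lambda|y|}\langle x\rangle^{-3})$.

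Since $\lambda<w/2$, (10) now gives $|R_t|\lesssim a_t$ and $|R_t''|\lesssim a_tV''$, uniformly in $x$. For small $t$ we have $|R_t|\le1/2$, so $p_t>0$ and
$$(\log p_t)''=-V''+\frac{R_t''}{1+R_t}-\Big(\frac{R_t'}{1+R_t}\Big)^2\le-V''+2|R_t''|<0.$$

Hence $e^tp_t$ is a symmetric log-concave density. Its variance is below $1$ for small $t$, because $R_t\to0$ uniformly. Its characteristic function obeys the stated bound, because $\widehat q$ and $\widehat q\,'$ are bounded. Dilating to variance $1$ only speeds up the decay. ∎

For this $D$, Lemma 4.2 applies with $T=(w/\pi)\log(C'\log n)$, for a large constant $C'$ and all large $n$. Letting $\alpha'\uparrow\alpha$ gives
$$\epsilon_n(D)\ge(1-o(1))\,\frac{\pi\theta}{w\log\log n}.$$
Since $w>2\sqrt2$ is arbitrary, Theorem 1.3 follows. ∎

## Appendix

Appendix A states the standard facts that we use. Appendix B proves Lemma 3.5, and Appendix C proves Theorem 1.4.

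## A Omitted Facts and Preliminaries

**Fact A.1 (Two-Point Method [Tsy09]).** Let $P_\pm$ be admissible observed distributions for $\mu=\pm\epsilon$, with densities $p_\pm$ relative to a common measure. Suppose that $n\,d_{\mathrm{TV}}(P_+,P_-)<1/3$ or $n\int(p_+-p_-)^2/(p_++p_-)<1/9$. Then $d_{\mathrm{TV}}(P_+^{\otimes n},P_-^{\otimes n})<1/3$, and hence $\epsilon_n(D)\ge\epsilon$.

**Fact A.2 (Poisson Inequality [Koo88]).** If $G$ is entire of exponential type at most $\sigma$ and $|G|\le1$ on $\mathbb R$, then for nonreal $z$,
$$\log|G(z)|\le|\operatorname{Im}z|\Big(\sigma+\frac1\pi\int_{\mathbb R}\frac{\log|G(x)|}{|x-z|^2}\,dx\Big).$$

**Fact A.3 (Paley–Wiener–Schwartz [Hör83]).** If $g$ is entire on $\mathbb C^d$ and $|g(z)|\le C(1+\|z\|)^Ne^{\|\operatorname{Im}z\|}$, then the Fourier transform of $g|_{\mathbb R^d}$ is supported in $\mathcal B_d(1)$.

**Fact A.4 (Riesz Representation [AG01]).** Every nonnegative superharmonic function on the upper half-plane is a nonnegative mixture of the function $\operatorname{Im}\zeta$, the Poisson kernels $\operatorname{Im}\zeta/|\zeta-\zeta'|^2$ with $\zeta'\in\mathbb R$, and the Green functions
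$$G(\zeta,\zeta')=\frac12\log\Big(1+\frac{4\operatorname{Im}\zeta\operatorname{Im}\zeta'}{|\zeta-\zeta'|^2}\Big),\qquad\operatorname{Im}\zeta'>0.$$

**Fact A.5 (Extended Maximum Principle [Ran95]).** Let $u$ be subharmonic and bounded above on a plane domain whose boundary contains a segment. If $\limsup u\le m$ at every finite boundary point, then $u\le m$.

## B Omitted Content from Section 3

We first show that the characteristic function of $D\in\mathcal L_1$ is bounded on a strip of width almost $2\sqrt2$.

**Claim B.1.** For each $w\in[1,2\sqrt2)$ there is $C$ with the following property. For every $D\in\mathcal L_1$ there are $a,b\ge1/4$ with $a+b=w$ and $\mathbf E e^{-aY}+\mathbf E e^{bY}\le C$.

*Proof.* Let $p$ and $F$ be the density and distribution function of $D$, and put $I=p\circ F^{-1}$. Both $F$ and $1-F$ are log-concave, so $I(t)/t$ is nonincreasing and $I(t)/(1-t)$ is nondecreasing.

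For small $\tau>0$, set $a_0=I(\tau)/\tau$ and $b_0=I(1-\tau)/\tau$. On $[\tau,1-\tau]$,
$$(F^{-1})'(t)=\frac1{I(t)}\ge\frac1{\min(a_0t,\ b_0(1-t))}=L'(t).$$
Here $L$ is the quantile function of $E_1/b_0-E_2/a_0$, with $E_1,E_2$ independent standard exponentials. That variable has variance $a_0^{-2}+b_0^{-2}$. Writing the variance of $D$ as a double integral of its quantile function gives
$$1\ge\frac12\iint_{[\tau,1-\tau]^2}(L(t)-L(t'))^2\,dt\,dt'. \tag{11}$$

We have $|L(t)-L(t')|\ge|\log(t/t')|/a_0$ and $\frac12\iint_{(0,1)^2}\log^2(t/t')=1$. So (11) gives $a_0\ge1/2$ for small $\tau$, and likewise $b_0\ge1/2$. Hence $L'(t)\le2/(t(1-t))$, and the integrand in (11) is dominated on $(0,1)^2$ by a fixed integrable function. It follows that $a_0^{-2}+b_0^{-2}\le1+o(1)$ as $\tau\to0$, uniformly in $D$. Since $a_0^{-2}+b_0^{-2}\ge8/(a_0+b_0)^2$, we obtain $a_0+b_0\ge2\sqrt2-o(1)$.

Let $\xi=\min(1/4,(2\sqrt2-w)/3)$, and fix $\tau$ so that always $a_0+b_0\ge w+2\xi$. Choose $a\in[1/4,a_0-\xi]$ and $b\in[1/4,b_0-\xi]$ with sum $w$.

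To the left of $x_\tau=F^{-1}(\tau)$ we have $(\log F)'\ge a_0$, so $F(x)\le e^{-(a+\xi)(x_\tau-x)}$ there. Chebyshev's inequality gives $|x_\tau|\le\tau^{-1/2}$. Thus $\mathbf Ee^{-aY}\le e^{w/\sqrt\tau}(1+w/\xi)$. The right tail is handled in the same way. ∎

**Claim B.2.** Let $u\ge0$ be superharmonic on the upper half-plane, let $\beta\in[\pi/12,11\pi/12]$, and let $R\ge1$. Then
$$\frac1R\int_R^{2R}u(re^{i\beta})\,dr\lesssim R\,u(e^{i\beta}).$$

*Proof.* It suffices to check the kernels in Fact A.4. The claim is clear for $\operatorname{Im}\zeta$. For the Green function we use
$$\frac{2\operatorname{Im}\zeta\operatorname{Im}\zeta'}{|\zeta-\overline{\zeta'}|^2}\le G(\zeta,\zeta')\le\frac{2\operatorname{Im}\zeta\operatorname{Im}\zeta'}{|\zeta-\zeta'|^2}.$$

Let $\Gamma=\{re^{i\beta}:R\le r\le2R\}$. Suppose first that the pole $\zeta'$ is at distance at least $\frac R2\sin\beta$ from $\Gamma$, as every real pole is. For $\zeta\in\Gamma$ we then have $|\zeta-\zeta'|\gtrsim R+|\zeta'|\ge|e^{i\beta}-\overline{\zeta'}|$. So the kernel at $\zeta$ is $O(R)$ times its value at $e^{i\beta}$.

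Otherwise $\operatorname{Im}\zeta'\asymp|\zeta'|\asymp R$, which gives $G(e^{i\beta},\zeta')\gtrsim1/R$. The average of $G(\cdot,\zeta')$ over $\Gamma$ is $O(1)$, by scaling and integrability of the logarithm. ∎

*Proof of Lemma 3.5.* The moment bound follows from Claim B.1. That claim also shows that $\phi_D$ is analytic and bounded by $C$ on the strip $-b<\operatorname{Im}z<a$.

The map $\zeta=e^{\pi(z+ib)/w}$ sends this strip onto the upper half-plane. It sends a real $\omega$ to $e^{\pi\omega/w}e^{i\beta}$, where $\beta=\pi b/w\in[\pi/12,11\pi/12]$. In the new variable, $u=\log(C/|\phi_D|)$ is nonnegative and superharmonic, with $u(e^{i\beta})=\log C$. Summing Claim B.2 over dyadic $R$ gives
$$\int_0^T\log\frac C{|\phi_D(\omega)|}\,d\omega=\frac w\pi\int_1^{e^{\pi T/w}}u(re^{i\beta})\,\frac{dr}r\lesssim e^{\pi T/w}\log C.\qquad∎$$

## C Application to Bounded Distributions

We prove Theorem 1.4. Note that $2\operatorname{artanh}s=\log\frac1{1-2\alpha}$.

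**Upper bound.** Fix a small $\eta>0$. Put $s'=s+\eta<1$ and
$$\delta=n^{-1/2+\eta},\qquad \epsilon=\frac{(1+\eta)\operatorname{artanh}s'}{\log(1/\delta)}.$$
For $D\in\mathcal U$, let $\mathcal G=\{\omega:|\omega|\le1/(\eta\delta),\ |\phi_D(\omega)|\ge\delta\}$.

We claim that for every $v\ge\epsilon$, the set $\mathcal G$ meets $E_v=\{\omega\in\mathbb R:|\sin v\omega|\ge s'\}$. The entire function $f(z)=\phi_D(z)\operatorname{sinc}(\eta z)$ satisfies $f(0)=1$ and $|f(z)|\le e^{(1+\eta)|\operatorname{Im}z|}$. Let $g(\zeta)=\log|\zeta+\sqrt{\zeta^2-1}|\ge0$ be the Green function of the complement of $[-1,1]$, and put
$$U(z)=\frac1v\,g\Big(\frac{\cos vz}{\sqrt{1-s'^2}}\Big).$$
Then $U$ is continuous, vanishes on $E_v$, and is harmonic elsewhere. Also $U(z)\ge|\operatorname{Im}z|-O_v(1)$ and $U(0)=\operatorname{artanh}(s')/v$. Fact A.5, applied to $\log|f|-(1+\eta)U$ on $\mathbb C\setminus E_v$, gives
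$$\max_{E_v}|f|\ge e^{-(1+\eta)U(0)}\ge\delta.$$
A maximizer lies in $\mathcal G$, which proves the claim.

Let $S$ be a maximal $\eta/2$-separated subset of $\mathcal G$, so that $|S|=O(\sqrt n)$. Let $\mathcal C$ consist of the points $m$ within distance $1$ of the sample median that satisfy
$$\Big|\frac{\widehat\phi(\omega)}{(1-\alpha)\phi_D(\omega)}-e^{i\omega m}\Big|\le s+\frac\eta4\qquad\text{for all }\omega\in S.$$
The median is within $1$ of $\mu$ with probability $1-o(1)$. Since $n\delta^2=n^{2\eta}$, (1) then gives $\mu\in\mathcal C$ with probability $1-o(1)$, uniformly in $D$, $\mu$ and $Q$.

Suppose that two points of $\mathcal C$ are at distance $2v$. Then $v\le1$ and $|\sin v\omega|\le s+\eta/4$ on $S$. Hence $|\sin v\omega|<s'$ on $\mathcal G$, and the claim gives $v<\epsilon$. On the event $\mu\in\mathcal C$, the midpoint of the convex hull of $\mathcal C$ therefore has error at most $\epsilon$. Let $\eta\to0$.

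**Lower bound for every $\alpha$.** The Kaiser–Bessel density on $[-1,1]$ is proportional to $I_0(T\sqrt{1-x^2})$, where $I_0$ is the modified Bessel function. Its characteristic function is [KS80]
$$\phi_D(\omega)=\frac T{\sinh T}\operatorname{sinc}\sqrt{\omega^2-T^2}.$$
For $|\omega|\ge T\ge1$ this gives $|\phi_D|+|\phi_D'|\lesssim T^2e^{-T}/(1+|\omega|-T)$. So Lemma 4.2 applies with $T=(\frac12+\eta)\log n$. Let $\eta\to0$ and $\alpha'\uparrow\alpha$.

**Lower bound for $\theta=\pi/(2k)$ with $k$ odd.** The previous argument matched Fourier transforms only on the central band. We now use all the periodic bands, together with a lattice distribution. Implied constants depend on $k$.

Let $N$ be a large even integer and $\epsilon=1/N$. Let $C_N$ be the Chebyshev polynomial of degree $N$. We use Dolph's window [Dol46]:
$$\phi_D(\omega)=\delta\,C_N\Big(\frac{\cos\epsilon\omega}{\cos\theta}\Big),\qquad \delta=\frac1{C_N(\sec\theta)}\le2e^{-N\operatorname{artanh}s}=2(1-2\alpha)^{N/2}.$$
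To see that this is a characteristic function, expand
$$C_N(y\sec\theta)=\sum_j\frac{(\sec\theta-1)^j}{j!}\,y^jC_N^{(j)}(y).$$
Differentiation and multiplication by $y$ both preserve nonnegativity of Chebyshev coefficients. So $\phi_D$ is a convex combination of the functions $\cos j\epsilon\omega$ with $j$ even and $0\le j\le N$. Thus $D$ is a distribution on $2\epsilon\mathbb Z\cap[-1,1]$.

Where $|\sin\epsilon\omega|\ge s$, the argument of $C_N$ lies in $[-1,1]$. On that interval $|C_N|\le1$ and $|C_N'|\le N^2$, so $|\phi_D|\le\delta$ and $|\phi_D'|\lesssim N\delta$ at these frequencies.

Take $M_\pm$ from Lemma 4.1 with $T=\theta/\epsilon$. The values of $Z$ are odd multiples of $k\epsilon$, so $P_\pm=D*M_\pm$ are supported on $\epsilon(2\mathbb Z+1)$. Since $\pi/\epsilon=2kT$ and $k$ is odd, both $\sin\epsilon\omega$ and $h(\omega)$ change sign under translation by $\pi/\epsilon$. Hence (8) vanishes on the whole set $\{|\sin\epsilon\omega|\le s\}$. Parseval's identity for $\Delta=P_+-P_-$ now gives
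$$\sum_x(1+x^2)\Delta(x)^2\lesssim N^2\delta^2. \tag{12}$$

It remains to bound $P_++P_-$ from below. For $1\le l<k$, the frequency $\omega=\pi l/(k\epsilon)$ has $|\sin\epsilon\omega|\ge s$. By Fourier inversion on $\mathbb Z/k\mathbb Z$, each coset of $2k\epsilon\mathbb Z$ in $2\epsilon\mathbb Z$ therefore has $D$-mass at least $1/k-\delta\ge1/(2k)$.

For $x\in\epsilon(2\mathbb Z+1)$, the points $x-jk\epsilon$ with $j$ odd form one such coset. Those in $[-1,1]$ have $|j|\le N(1+|x|)$. Moreover, $M_++M_-$ puts mass $\gtrsim j^{-2}$ on $jk\epsilon$. Hence
$$P_+(x)+P_-(x)\gtrsim\frac1{N^2(1+x^2)}.$$
Combining this with (12) yields
$$\sum_x\frac{\Delta(x)^2}{P_+(x)+P_-(x)}\lesssim N^4(1-2\alpha)^N.$$

Let $N$ be the least even integer exceeding $(1+\eta)\log n/\log\frac1{1-2\alpha}$. The last bound is then $o(1/n)$, and Fact A.1 gives $\epsilon_n(D)\ge1/N$ for large $n$. Letting $\eta\to0$ matches the upper bound. The case $\alpha=1/3$ has $s=1/2$, $\theta=\pi/6$ and $k=3$. ∎
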